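# The Cost of Recall: Minimax Risk of Measure-Theoretic Transformers up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recall-and-predict problem of Kawata and Suzuki, a query points to one of $I$ documents mixed in a context, and the response is a Lipschitz functional of that document's token distribution. They bound the risk of a Transformer trained on $n$ examples by $\exp(-\Omega((\log n)^{\alpha/(\alpha+1)}))$. Their theorem requires infinitely many tokens, exponential eigenvalue decay, analytic eigenfunctions, at most $d_1\le n^{o(1)}$ documents with keys in $\mathbb R^{d_1}$, and a query equal to the relevant key. We relax all five requirements and determine the risk itself, rather than its logarithm, up to a constant factor. Under their spectral assumptions, with $N$ tokens, up to $e^{O(d_1)}$ documents and an unknown linear query–key association of constant margin, the minimax risk has order
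$$\min\Big\{1,\ r_n^2+\frac IN+\frac{d_1}{n}\log\Big(I\max\Big\{e,\frac n{d_1}\Big\}\Big)\Big\},$$
where $r_n$ is an explicit function of the eigenvalues. Empirical risk minimization over a one-head softmax Transformer attains this order. We obtain the corresponding result for polynomial decay. We also show that eigenfunction smoothness has no effect when $N=\infty$, whereas for finite contexts there is a sharp smoothness threshold.

## 1 Introduction

An attention layer reads a long context by matching a query against keys and averaging the matched values. Kawata and Suzuki (2026), abbreviated KS below, turned this description into a regression problem. A context is a mixture of $I$ documents, each consisting of a key and a distribution of token contents. The learner must find the document indicated by the query and evaluate an unknown functional of its distribution.

For Mercer eigenvalues $\lambda_j\asymp e^{-cj^\alpha}$, KS prove that empirical risk minimization (ERM) over a Transformer has risk $\exp(-\Omega((\log n)^{\alpha/(\alpha+1)}))$. They give a lower bound of the same form in a second model, whose contents need not be probability measures. Since the constants in the exponents are unspecified, the two bounds may differ by a power of the risk. KS name polynomial decay and the role of eigenfunction smoothness as open problems. Moreover, recall is statistically free in their model, because the query is the key and every document is observed exactly. We therefore ask:

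> **Q.** *What do recalling a document, reading it and predicting from it each cost, and can one Transformer attain all three costs?*

**Contributions.**

1. **Generalization.** We bound the risk of a one-head Transformer by a prediction term, a reading term and a recall term (Theorem 1). The table compares its scope with the main theorem of KS.
2. **Minimax optimality.** We prove matching lower bounds in the same model (Theorem 2). In particular, we find the statistical cost of learning the association, including its logarithmic dependence on $I$ and $n$.
3. **Eigenfunction smoothness.** With infinite contexts, the eigenfunctions may be unknown and discontinuous, and the first MLP may be arbitrarily large. With finite contexts, we locate the roughness at which learning becomes impossible (Theorem 3).

| | KS | This paper |
|---|---|---|
| Precision | logarithm of the risk, up to constants | risk, up to constants |
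| Eigenvalues | $e^{-cj^\alpha}$ | any decay slower than doubly exponential |
| Eigenfunctions ($N=\infty$) | analytic | measurable |
| Context length | infinite | any |
| Documents | $I\le d_1$ | any $I$ |
| Key dimension, query-free target | $n^{o(1)}$ | any, with its cost identified |
| Query–key association | identity | unknown matrix |

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 states the results. The appendices contain the proofs.

## 2 Related Work

**Associative Memory and Recall.** Ramsauer et al. (2021) showed that softmax retrieves among exponentially many separated patterns, and Nichani et al. (2025) studied the storage capacity of Transformers. We use the former mechanism, but study how many noisy responses are needed to learn the association. Our parametrization combines margin-preserving random projections (Arriaga and Vempala, 2006) with one-bit measurements (Plan and Vershynin, 2013). The factor $\log(n/d_1)$ in our rate has an analogue in classification with bounded noise (Massart and Nédélec, 2006).

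**Transformers and Regression on Measures.** We use the measure-theoretic attention of Furuya et al. (2025). Regression from sampled distributions is studied by Póczos et al. (2013), Szabó et al. (2016) and Bachoc et al. (2023). Liu and Zhou (2025) treat Transformers with a fixed attention kernel. These problems contain no recall step.

**Lipschitz Functionals.** Entropy rates for regression on metric spaces are classical (Kulkarni and Posner, 1995; Meister, 2016), as is the entropy of ellipsoids (Carl and Stephani, 1990). We do not claim the benchmark $r_n^2$ alone as new. Our contribution for that term is that Transformer ERM attains it up to a constant without knowing the eigenfunctions. Adcock et al. (2025) and Liu (2026) study fixed product laws with exactly observed inputs, and Liu obtains sharp rates under polynomial decay. Those rates can be smaller than ours, which hold for all input laws.

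Our prediction head implements the extension formula of McShane (1934). Related uses appear in Gottlieb et al. (2017) and Beck et al. (2022). Our reading lower bound is related to the worst-case functional bounds of Koltchinskii and Zhilova (2018). Its proof uses hardest rectangles (Donoho et al., 1990) and random codes in the manner of Wyner (1975).

## 3 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\log_+=\max\{\log,0\}$. The content space $\mathcal X_0\subset\mathbb R^{d_2}$ is a bounded domain with normalized Lebesgue measure $dz$ and $L^2$ norm $\|\cdot\|_2$.

**The Regression Problem.** Let $I,d_1\ge2$. An input consists of keys $v^{(1)},\dots,v^{(I)}\in\mathbb S^{d_1-1}$, probability measures $\mu^{(1)},\dots,\mu^{(I)}$ on $\mathcal X_0$, and a query $q\in\mathbb S^{d_1-1}$. Its law $P$ is arbitrary, subject to the assumptions below. The context and the response are
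$$\nu=\frac1I\sum_{i=1}^I\delta_{v^{(i)}}\otimes\mu^{(i)},\qquad y=F^\star+\xi,\qquad F^\star=\tilde F(\mu^{(i^\star)},q).$$
Here $\xi$ is independent centered Gaussian noise of variance $\sigma^2>0$, and $i^\star$ is defined in Assumption 2. The learner sees the empirical measure $\nu_N$ of $N$ independent tokens from $\nu$, with the convention $\nu_\infty=\nu$. We put $m=N/I$.

**Statistical Estimation Problem.** An estimator $\hat F$, possibly randomized, is built from $n$ independent copies of $(\nu_N,q,y)$. Its risk on a fresh example is
$$R(\hat F)=\mathbb E\big(\hat F(\nu_N,q)-F^\star\big)^2 .$$

### 3.1 Assumptions and technical settings

Let $(e_j)_{j\ge1}$ be orthonormal in $L^2$, let $\lambda_1\ge\lambda_2\ge\dots>0$, and fix $c_0\in\mathbb R$, $\gamma_b>0$ and $\gamma_f<\gamma_b$. All contents belong to the set $\mathcal M$ of probability measures with densities
$$c_0+\sum_jb_je_j,\qquad \sum_j\lambda_j^{-\gamma_b}b_j^2\le1 .$$
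Define
$$w_j=\lambda_j^{-\gamma_f/2},\qquad a_j=\lambda_j^{(\gamma_b-\gamma_f)/2},\qquad \|\mu-\mu'\|_f^2=\sum_jw_j^2(b_j-b_j')^2 .$$
These are the ball and the metric of KS, who require $\gamma_f<0$. In this metric, $\mathcal M$ lies in an ellipsoid with semi-axes $a_j$.

**Assumption 1 (Bounded kernel).** For some $\kappa\ge\max\{1,|c_0|\}$, we have $\sum_j\lambda_j^{\gamma_b}e_j(z)^2\le\kappa^2$ for all $z$. Also $\log(1/\lambda_j)\le e^{o(j)}$.

Consequently, densities in $\mathcal M$ are at most $2\kappa$, and $\sum_j\lambda_j^{\gamma_b}\le\kappa^2$.

**Assumption 2 (Recall margin).** Fix $\Delta\in(0,1]$. There is a matrix $A^\star$ with $\|A^\star\|_F\le\sqrt{d_1}$ such that, almost surely, some index $i^\star$ satisfies
$$\langle q,A^\star(v^{(i^\star)}-v^{(i)})\rangle\ge\Delta\quad\text{for all }i\ne i^\star .$$

Every orthogonal matrix satisfies the norm bound. The irrelevant keys need not be separated from one another.

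**Assumption 3 (Lipschitz target).** On $\mathcal M\times\mathbb S^{d_1-1}$, we have $|\tilde F|\le1$ and $|\tilde F(\mu,q)-\tilde F(\mu',q')|\le\|\mu-\mu'\|_f+\|q-q'\|$.

Other bounds reduce to these by rescaling $y$. Like KS, we consider two target classes. We set $d=d_1-1$ if $\tilde F$ may depend on $q$, and $d=0$ if it may not.

**Assumption 4 (For lower bounds).** $c_0=1$ and $\int e_j\,dz=0$ for all $j$.

Some condition of this kind is needed, since otherwise $\mathcal M$ can be a single point.

**Setting 1 (Known association).** Assumptions 1–3 hold with $A^\star=\mathrm{Id}$.

**Setting 2 (Unknown association).** Assumptions 1–3 hold, and $A^\star$ is unknown.

The upper bound of KS concerns the special case of Setting 1 with $N=\infty$, $q=v^{(i^\star)}$ and $\Delta=1$.

Throughout, $n$ is sufficiently large. Unless stated otherwise, this threshold, all implicit constants and all $o(1)$ terms depend only on $\sigma,\kappa,\gamma_b,\gamma_f$ and $(\lambda_j)$. They are uniform in $N,I,d_1,\Delta,P$ and the eigenfunctions.

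### 3.2 Student Model: Measure-Theoretic Transformers

The first MLP maps a token $(v,z)$ to $(v,\phi(z))$, where $\phi=(\phi_1,\dots,\phi_D)$. One softmax head computes
$$\mathrm{Attn}_{A,\phi}(\nu,q)=\frac{\int e^{\langle q,Av\rangle}\phi(z)\,d\nu(v,z)}{\int e^{\langle q,Av\rangle}\,d\nu(v,z)} .$$
A skip connection retains $q$, and a second MLP returns $g(\mathrm{Attn}_{A,\phi}(\nu,q),q)$. When $d=0$, the argument $q$ of $g$ is omitted. This is the layer sequence of KS, whose final attention layer is only a skip connection. We use block-structured attention matrices and our own parameter bounds.

Fix a large absolute constant $C_1$. Let $\mathrm{NN}(S)$ be the set of scalar ReLU networks with at most $C_1\log n$ layers, width at most $S$, and at most $S$ nonzero parameters, each bounded by $n$ in absolute value.

**Definition (Transformer class).** The class $\mathrm{TF}(\mathcal A,\Phi)$ consists of the maps above with the following components.

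- The matrix $A$ belongs to a set $\mathcal A$.
- Each $\phi_j$ belongs to a set $\Phi$ of ReLU networks with $L^2$ norm at most $2$. If $N<\infty$, they are also bounded by $n$.
- The head $g\in\mathrm{NN}(S)$ takes values in $[-1,1]$ and is $L$-Lipschitz in its first $D$ arguments.

An ERM is any measurable choice from this class whose mean squared training error is within $1/n$ of the infimum.

## 4 Main Results

Three quantities describe the risk.

*Prediction.* Add $d$ ones to the sequence $(a_j)$ and sort the result as $\bar a_1\ge\bar a_2\ge\cdots$. Put
$$r_n=\max_{k\ge0}\Big(\frac{\bar a_1\cdots\bar a_k}{n}\Big)^{1/(k+2)},\qquad H(r)=\sum_k\log_+\frac{\bar a_k}{r}.$$

*Reading.* Put
$$\tau(m)=\inf_{k\ge0}\Big\{\frac1m\sum_{j\le k}w_j^2+a_{k+1}^2\Big\},\qquad\tau(\infty)=0 .$$

*Recall.* Put
$$V=\frac{d_1}{\Delta^2},\qquad\Lambda=\log\big(I\max\{e,n/V\}\big),\qquad\rho_n=\frac{V\Lambda}{n}.$$

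### 4.1 Estimation error of measure-theoretic Transformers

Let $\bar r=100r_n$ and choose
$$D=\#\{j:a_j>\bar r\},\qquad S=\big\lceil C_150^{D+d}e^{H(\bar r)}\big\rceil,\qquad L=3\max\{1,w_1,\dots,w_D\}.\tag{1}$$
If $\bar r\ge1$, we instead take the class to be $\{0\}$, and the upper bounds below are immediate.

For $N=\infty$, let $\Phi$ contain **all** ReLU networks of $L^2$ norm at most $2$. This class does not depend on the eigenfunctions. For $N<\infty$, let $\Phi$ contain one network within $L^2$ distance $1/n$ of each of $e_1,\dots,e_D$. Section 4.3 treats finite contexts with unknown eigenfunctions.

With $\beta=\Delta^{-1}\log(nI)$, we consider three attention classes.

- $\mathcal A_{\rm id}=\{\beta\,\mathrm{Id}\}$.
- $\mathcal A_{\rm sp}$ contains all matrices with at most $d_1$ nonzero entries, each bounded by $\beta$. It corresponds to the sparse learned attention of KS.
- $\mathcal A_{\rm sk}$ has $k_A=\lceil128V\Lambda\rceil$ trainable signs. Draw independent standard Gaussian $d_1\times d_1$ matrices $\Gamma_l$ before seeing the data, and set
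$$\mathcal A_{\rm sk}=\Big\{\frac{2\sqrt V\log(nI)}{k_A}\sum_{l\le k_A}\zeta_l\Gamma_l:\ \zeta\in\{\pm1\}^{k_A}\Big\}.$$

**Theorem 1 (Upper bound).**

(i) In Setting 1, every ERM over $\mathrm{TF}(\mathcal A_{\rm id},\Phi)$ satisfies
$$R(\hat F)\lesssim r_n^2+\tau(N/I).$$
For $\mathcal A_{\rm sp}$, the bound holds with the additional term $d_1\log(nd_1\beta)/n$.

(ii) In Setting 2, every ERM over $\mathrm{TF}(\mathcal A_{\rm sk},\Phi)$ satisfies
$$R(\hat F)\lesssim r_n^2+\tau(N/I)+\rho_n .$$

**Mechanism.** On an infinite context, a token feature acts only through the linear functional $\mu\mapsto\int\phi_j\,d\mu$. These functionals have small entropy on $\mathcal M$, however large the networks are. This removes analyticity.

The head needs exponentially many parameters in the effective dimension $D+d$. Enlarging its resolution by a constant factor therefore saves a factor exponential in $D+d$. This saving pays for the overhead of the network, including all logarithms.

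### 4.2 Minimax Optimality (the Lower Bound)

Let $R^\ast=\inf_{\hat F}\sup R(\hat F)$, where the supremum runs over all $(P,\tilde F,A^\star)$ allowed by the setting. The estimator may know the kernel.

**Theorem 2 (Lower bound).** Under Assumption 4, for every $N\le\infty$,
$$R^\ast\gtrsim r_n^2+\tau(N/I)\quad\text{in Setting 1},$$
$$R^\ast\gtrsim r_n^2+\tau(N/I)+\min\{1,\rho_n,d_1^2/n\}\quad\text{in Setting 2}.$$
Both bounds hold even if $P$ is known. When $I\le d_1$, the first holds with orthonormal keys and $q=v^{(i^\star)}$.

**Corollary 1 (Optimality of Transformers).** Under Assumption 4, $R^\ast\asymp r_n^2+\tau(N/I)$ in Setting 1. In Setting 2, suppose either that $\Lambda=O(\Delta^2d_1)$, or that $\Delta$ is bounded below and $\log I=O(d_1)$. Then, with constants depending also on these bounds,
$$R^\ast\asymp\min\{1,\ r_n^2+\tau(N/I)+\rho_n\}.$$
Transformer ERM attains both rates.

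If the keys are pairwise separated by a constant, then $\log I=O(d_1)$ holds automatically.

**Corollary 2 (Explicit rates).** Put $\gamma=\gamma_b-\gamma_f$.

(a) Let $\lambda_j\asymp e^{-cj^\alpha}$ and $\gamma_f<0$. Then $\tau(m)\asymp\min\{1,1/m\}$. If $d=o((\log n)^{1/(\alpha+1)})$, then
$$\log\frac1{r_n^2}\sim2\Big(\frac{c\gamma}2\Big)^{\frac1{\alpha+1}}\Big(\frac{\alpha+1}\alpha\log n\Big)^{\frac\alpha{\alpha+1}} .$$
Moreover, $r_n^2=\exp(-\Omega((\log n)^{\alpha/(\alpha+1)}))$ if and only if $d=O((\log n)^{1/(\alpha+1)})$.

(b) Let $\lambda_j\asymp j^{-\alpha}$ with $\alpha\gamma_b>1$, and let $d$ be fixed. Then $r_n^2\asymp(\log n)^{-\alpha\gamma}$, and for $m\ge2$,
$$\tau(m)\asymp\begin{cases}m^{-1},&\alpha\gamma_f<-1,\\ m^{-1}\log m,&\alpha\gamma_f=-1,\\ m^{-\alpha\gamma/(\alpha\gamma_b+1)},&\alpha\gamma_f>-1.\end{cases}$$

**Interpretation.** Theorem 1(i) with $\mathcal A_{\rm sp}$ and Corollary 2(a) give the rate of KS in both of their cases. In their regime, $N\gtrsim I/r_n^2=I\,n^{o(1)}$ tokens are necessary and sufficient to keep the infinite-context risk.

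For query-free targets with constant margin and $\log I=O(d_1)$, an unknown association costs nothing exactly when $d_1\Lambda\lesssim nr_n^2=n^{1-o(1)}$. The $d_1^2$ unknown entries may therefore far outnumber the examples.

### 4.3 The role of eigenfunction smoothness

Let $\mathcal X_0=[0,1]^{d_2}$ and $c_0=1$. Fix $\vartheta\in(0,1]$ and $C_e\ge2\pi d_22^{d_2/2}$. For an integer $G\ge1$, let $\mathfrak E(G)$ contain all orthonormal mean-zero systems satisfying
$$|e_j|\le C_e,\qquad|e_j(z)-e_j(z')|\le C_e\,j\,(G\|z-z'\|_\infty)^\vartheta .$$
Thus $1/G$ is the length scale on which the leading eigenfunctions vary. We take $\kappa^2=\max\{1,C_e^2\sum_j\lambda_j^{\gamma_b}\}$.

**Theorem 3 (Smoothness threshold).** Suppose that the eigenfunctions are unknown and range over $\mathfrak E(G)$. Fix $\epsilon\in(0,1)$, and allow constants to depend on $d_2,\vartheta,C_e,\epsilon$.

(i) If $N=\infty$ or $G^{d_2}\le n^{1-\epsilon}$, then Theorem 1 holds uniformly over $\mathfrak E(G)$ with a single class $\Phi$.

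(ii) If $G^{d_2}\ge2n(N/I)^2$, then every estimator has worst-case risk $\gtrsim1$, already in Setting 1.

For $1\le N/I\le n^{o(1)}$, the threshold is therefore $G^{d_2}=n^{1+o(1)}$. Below it, not knowing the eigenfunctions costs only a constant factor. Above it, consistency is impossible.

## 5 Conclusion and Discussion

The risk of measure-level associative memory splits into prediction, reading and recall, and one softmax head suffices to attain all three terms. The results address both questions raised by KS.

Some limitations remain. We analyze ERM rather than gradient descent, and the sizes in (1) depend on the eigenvalues. Optimality is in the worst case over input laws. The sharp recall bound uses the class $\mathcal A_{\rm sk}$, and we do not determine the recall cost when $\Delta^2d_1\ll\Lambda$.

## A Preliminaries

We write $\mathcal N(\mathcal F,\delta)$ for the covering number, in operator norm for matrices and in supremum norm for functions. Nets may be taken inside the set being covered, at the cost of doubling the radius.

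Since $H(r)=\max_k\log(\bar a_1\cdots\bar a_k/r^k)$, the inequality $e^{H(r)}\le nr^2$ is equivalent to $r\ge r_n$. Also $r_n\ge(a_1\cdots a_k/n)^{1/(k+2)}$ for each fixed $k$. Hence
$$e^{H(r_n)}=nr_n^2,\qquad n^{-o(1)}\le r_n\le\max\{1,a_1\}.\tag{2}$$
In particular, every fixed negative power of $n$ is $O(r_n^2)$. Directly from its definition,
$$\min\{a_1^2,w_1^2/m\}\le\tau(m)\le a_1^2 .\tag{3}$$

The next two lemmas are standard in form; compare Schmidt-Hieber (2020).

**Lemma 1 (Oracle inequality).** An ERM over a class $\mathcal F$ of $[-1,1]$-valued predictors satisfies, for every $\delta>0$,
$$R(\hat F)\lesssim\inf_{F\in\mathcal F}R(F)+\frac{1+\log\mathcal N(\mathcal F,\delta)}n+\delta .$$

*Proof.* Put $h=F-F^\star$ and $Z_F=(y-F)^2-\xi^2=h^2-2\xi h$. Let $t=\min\{1/2,1/(4\sigma^2)\}$. Since $|h|\le2$, integrating over $\xi$ gives
$$\mathbb Ee^{-tZ_F}\le\mathbb Ee^{-th^2/2}\le1-tR(F)/4\le e^{-tR(F)/4}.$$
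Write $\bar Z_F$ for the training average. By Jensen's inequality, the maximum of $R(F)/4-\bar Z_F$ over a minimal $\delta$-net has expectation at most $\log\mathcal N(\mathcal F,\delta)/(nt)$. Replacing $\hat F$ by its nearest net point changes this expression by $O(\delta)$ in expectation. Finally, $\mathbb E\bar Z_{\hat F}\le\inf_FR(F)+1/n$. ∎

**Lemma 2 (ReLU networks).**

(i) For $U\in\mathbb R^{p'\times p}$, the map $x\mapsto\min_{l\le M}\{y_l+\|Ux-c_l\|_1\}$ is a ReLU network with $O(1+\log M)$ layers and $O(Mpp')$ nonzero parameters. Its parameters are bounded by an absolute constant times one plus the largest absolute entry of $U$, $(c_l)$ and $(y_l)$. The same holds after clipping the output to $[-1,1]$.

(ii) If $S\le n^2$ and the input coordinates are bounded by $n$, then $\log\mathcal N(\mathrm{NN}(S),n^{-2})\lesssim S\log^2n$. The same holds for every subclass.

*Proof.* For (i), use $|t|=t_++(-t)_+$ and apply $\min\{a,b\}=a_+-(-a)_+-(a-b)_+$ along a binary tree. For (ii), there are $n^{O(S)}$ choices of depth and sparsity pattern. By induction over the layers, changing each parameter by at most $\delta$ changes the output by at most $n^{O(\log n)}\delta$. A grid with $n^{O(\log n)}$ values per nonzero parameter therefore suffices. ∎

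## B Estimation Error Analysis (Upper Bound)

### B.1 Proof Sketch and a General Bound

For arbitrary classes $\mathcal A$ and $\Phi$, define the approximation errors
$$\varepsilon_{\mathcal A}=\inf_{A\in\mathcal A}P\Big(\min_{i\ne i^\star}\langle q,A(v^{(i^\star)}-v^{(i)})\rangle<\log(nI)\Big),\qquad\eta_\Phi^2=\sum_{j\le D}w_j^2\inf_{\phi\in\Phi}\|\phi-e_j\|_2^2 .$$
Put $\mathcal E_{\mathcal A}=\log\mathcal N(\mathcal A,n^{-3})$. Put $\mathcal E_\Phi=D\log\mathcal N(\Phi,n^{-2})$ if $N<\infty$, and $\mathcal E_\Phi=0$ if $N=\infty$.

**Theorem 4.** Under Assumptions 1–3, with the sizes (1), every ERM over $\mathrm{TF}(\mathcal A,\Phi)$ satisfies
$$R(\hat F)\lesssim r_n^2+\tau(m)+\varepsilon_{\mathcal A}+\eta_\Phi^2+\frac{\mathcal E_{\mathcal A}+\mathcal E_\Phi}n .$$

Step 1 builds a head that is stable under errors in its input. Step 2 bounds the error of the attention output. Step 3 bounds the entropy, after which Lemma 1 applies.

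Assume $\bar r<1$ and write $\bar D=D+d$. Exactly $\bar D$ of the $\bar a_k$ exceed $\bar r$, so $H(r_n)\ge H(\bar r)+\bar D\log100$. For $j\le D$, the weight $w_j$ is a fixed power of $a_j\in(\bar r,a_1]$. Together with (2), these facts give
$$S\lesssim2^{-\bar D}nr_n^2,\qquad\bar D\le\log n,\qquad L=n^{o(1)}.\tag{4}$$

### B.2 Step 1: The Prediction Head

Fix $k\le D$ and put $\theta(\mu)=(w_j\int e_j\,d\mu)_{j\le k}$. Let $x(\mu,q)=(\theta(\mu),q)$, omitting $q$ when $d=0$. Its dimension $p$ is at most $\bar D+1$.

**Lemma 3.** There is a $\sqrt6$-Lipschitz function $g_0$ such that
$$|g_0(x(\mu,q))-\tilde F(\mu,q)|\le6\bar r+2a_{k+1}$$
for all $(\mu,q)$, and $g(u,q)=g_0((w_ju_j)_{j\le k},q)$ is an admissible head.

*Proof.* The coordinates beyond $k$ contribute at most $2a_{k+1}$ to $\|\mu-\mu'\|_f$. Thus
$$|\tilde F(\mu,q)-\tilde F(\mu',q')|\le\sqrt2\,\|x(\mu,q)-x(\mu',q')\|+2a_{k+1}.\tag{5}$$
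If $p=0$, a constant $g_0$ suffices, so assume $p\ge1$.

The set $\theta(\mathcal M)$ lies in a translated ellipsoid with semi-axes $a_1,\dots,a_k>\bar r$. By comparing volumes, it contains an $\bar r$-net of at most $\prod_{j\le k}(3a_j/\bar r)$ points.

When $d\ge1$, consider the disjoint balls of radius $\bar r/2$ around a maximal $\bar r$-separated subset of the sphere. They lie in the shell with radii $1\pm\bar r/2$, so their number is at most $2d_1(3/\bar r)^d\le(12/\bar r)^d$.

Taking products gives $M\le12^{\bar D}e^{H(\bar r)}\le n$ points $x_l=x(\mu_l,q_l)$ that form a $\sqrt2\,\bar r$-net.

Define $\|x\|_*=\sqrt3\,2^{-p}\sum_{s\in\{\pm1\}^p}|\langle s,x\rangle|$. A Rademacher sum has second moment $\|x\|^2$ and fourth moment at most $3\|x\|^4$. Hölder's inequality therefore gives $\|x\|\le\|x\|_*\le\sqrt3\|x\|$. Set
$$g_0(x)=\operatorname{clip}_{[-1,1]}\min_{l\le M}\big\{\tilde F(\mu_l,q_l)+\sqrt2\,\|x-x_l\|_*\big\}.$$
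This function is $\sqrt6$-Lipschitz. At $x=x(\mu,q)$, every term of the minimum is at least $\tilde F(\mu,q)-2a_{k+1}$ by (5). The term of the nearest net point is at most $\tilde F(\mu,q)+2a_{k+1}+(2+2\sqrt3)\bar r$.

By Lemma 2(i), $g$ has $O(\log n)$ layers and $O(Mp2^p)=O(48^{\bar D}e^{H(\bar r)})$ nonzero parameters. They have size $n^{o(1)}$ by (4), and $g$ is $L$-Lipschitz. Hence $g$ is admissible. ∎

### B.3 Step 2: The Attention Layer

**Lemma 4.** $\inf_{F\in\mathrm{TF}}R(F)\lesssim r_n^2+\tau(m)+\varepsilon_{\mathcal A}+\eta_\Phi^2$.

*Proof.* Fix $A\in\mathcal A$, $\phi_1,\dots,\phi_D\in\Phi$ and $k_0\ge0$. Use Lemma 3 with $k=\min\{k_0,D\}$. Put
$$\psi=(w_j\phi_j)_{j\le k},\quad\psi^\circ=(w_je_j)_{j\le k},\quad\Omega=\sum_{j\le k}w_j^2,\quad\eta^2=\sum_{j\le D}w_j^2\|\phi_j-e_j\|_2^2 .$$
Since densities are at most $2\kappa$, every $\mu\in\mathcal M$ satisfies
$$\int(\|\psi\|^2+\|\psi^\circ\|^2)\,d\mu\lesssim\Omega,\qquad\int\|\psi-\psi^\circ\|^2d\mu\lesssim\eta^2 .\tag{6}$$

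Condition on an input whose score gaps under $A$ are all at least $\log(nI)$. Write $\theta=\theta(\mu^{(i^\star)})$ and $\hat\theta=\mathrm{Attn}_{A,\psi}(\nu_N,q)$.

For $N<\infty$, also condition on the document of origin of each token. Let $K$ be the number of tokens from document $i^\star$. If $K\ge1$, then
$$\hat\theta=(1-\pi)\bar\psi_\star+\pi\bar\psi_{\rm o},\qquad0\le\pi\le\frac N{KnI}=\frac m{Kn}.$$
Here $\bar\psi_\star$ is the ordinary average of $\psi$ over those $K$ tokens, and $\bar\psi_{\rm o}$ is a convex combination over the others. All weights are fixed under the conditioning, and the contents remain independent. Convexity and (6) give
$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\eta^2+\Omega/K+\pi\Omega .$$

The count $K$ is binomial with mean $m$. Hence $\mathbb E[K^{-1};K\ge1]\le2\,\mathbb E(K+1)^{-1}\le2/m$, and
$$\mathbb E[\|\hat\theta-\theta\|^2;K\ge1]\lesssim\eta^2+\Omega/m+\Omega/n .$$
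For $N=\infty$ the same bound holds, because $\bar\psi_\star=\int\psi\,d\mu^{(i^\star)}$ and $\pi\le1/n$.

By (4), $\Omega/n\le DL^2/n\lesssim r_n^2$. Also $a_{k+1}\le\max\{a_{k_0+1},\bar r\}$. Lemma 3 therefore bounds the risk on these events by a constant times
$$r_n^2+\eta^2+\frac1m\sum_{j\le k_0}w_j^2+a_{k_0+1}^2 .$$

If the gap condition fails or $K=0$, the loss is at most $4$. By (3), $\Pr(K=0)\le e^{-m}\lesssim\tau(m)$. Taking the infimum over $A$, $\phi$ and $k_0$ completes the proof. ∎

### B.4 Step 3: Covering Entropy

**Lemma 5.** For some constant $C$, $\log\mathcal N(\mathrm{TF},Cr_n^2)\lesssim nr_n^2+\mathcal E_{\mathcal A}+\mathcal E_\Phi$.

*Proof.* We replace $A$, then $\phi$, then $g$ by net points. Each attention coordinate is a weighted average of numbers bounded by $n$. These are the values $\phi_j(z)$ if $N<\infty$, and the integrals $\int\phi_j\,d\mu^{(i)}$ if $N=\infty$.

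*Attention matrix.* Changing $A$ by $n^{-3}$ multiplies every attention weight by a factor between $e^{-2n^{-3}}$ and $e^{2n^{-3}}$. The prediction changes by $O(L\sqrt D\,n^{-2})=O(r_n^2)$.

*First MLP, $N<\infty$.* Changing each $\phi_j$ uniformly by $n^{-2}$ changes the prediction by at most $L\sqrt D\,n^{-2}$. This costs entropy $\mathcal E_\Phi$.

*First MLP, $N=\infty$.* The weights of the documents do not depend on $\phi$. It therefore suffices to cover the functionals
$$\mu\mapsto\int\phi\,d\mu=c_0\int\phi\,dz+\sum_lb_l\langle\phi,e_l\rangle,\qquad\phi\in\Phi,$$
uniformly on $\mathcal M$ to accuracy $O(\delta)$, where $\delta=r_n^2/(L\sqrt{D+1})=n^{-o(1)}$.

Let $J=\#\{l:\lambda_l^{\gamma_b}>\delta^2\}\le\kappa^2/\delta^2$. By Cauchy–Schwarz, the terms with $l>J$ sum to at most $\delta\|\phi\|_2\le2\delta$ in absolute value. The remaining part is a $2\kappa$-Lipschitz function of
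$$\Big(\int\phi\,dz,\ \langle\phi,e_1\rangle,\dots,\langle\phi,e_J\rangle\Big),$$
which lies in a Euclidean ball of radius $3$. The entropy of all $D$ features is thus at most $D(J+1)\log(1+6/\delta)=n^{o(1)}\lesssim nr_n^2$.

*Head.* By Lemma 2(ii), its entropy is $O(S\log^2n)$. If $2^{\bar D}\ge\log^2n$, this is $O(nr_n^2)$ by (4). Otherwise $\bar D\le3\log\log n$. Since $\bar r\ge a_{D+1}$, Assumption 1 then gives $\log(1/\bar r)\le(\log n)^{o(1)}$. Hence
$$H(\bar r)\le\bar D\log\big(\max\{1,a_1\}/\bar r\big)\le(\log n)^{o(1)},$$
and $S\log^2n=n^{o(1)}\lesssim nr_n^2$. ∎

Lemmas 1, 4 and 5 prove Theorem 4.

### B.5 Proof of Theorem 1

ReLU networks are dense in $L^2$, so $\eta_\Phi=0$ when $N=\infty$. For $N<\infty$ and $j\le D$, we have $|e_j|\le\kappa\lambda_j^{-\gamma_b/2}=n^{o(1)}$. Clipping an $L^2$ approximant therefore gives the required network. Then $\eta_\Phi^2\le DL^2/n^2$ and $\mathcal E_\Phi\le D\log(D+1)$, so both contribute $O(r_n^2)$.

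(i) Both attention classes contain $\beta\,\mathrm{Id}$, so $\varepsilon_{\mathcal A}=0$. The entropy of $\mathcal A_{\rm id}$ is zero. Choosing a support and rounding the entries gives $\mathcal E_{\mathcal A_{\rm sp}}\lesssim d_1\log(nd_1\beta)$.

(ii) We apply Theorem 4 conditionally on $(\Gamma_l)$. The entropy is at most $k_A\log2\lesssim V\Lambda$.

To bound $\varepsilon_{\mathcal A}$, put $\bar A=A^\star/\|A^\star\|_F$ and $\zeta_l=\operatorname{sign}\langle\Gamma_l,\bar A\rangle$. Fix an input and an index $i\ne i^\star$, and let $X=q(v^{(i^\star)}-v^{(i)})^\top$. Then $\|X\|_F\le2$ and $\langle\bar A,X\rangle\ge V^{-1/2}$. With $X^\perp$ the component of $X$ orthogonal to $\bar A$,
$$\zeta_l\langle\Gamma_l,X\rangle\overset{d}{=}\langle\bar A,X\rangle|Z_l|+\|X^\perp\|_FZ_l',$$
where $Z_l,Z_l'$ are independent standard normal variables.

The average over $l$ is a $2/\sqrt{k_A}$-Lipschitz function of these variables. Its mean is at least $\sqrt{2/\pi}\,V^{-1/2}\ge\frac34V^{-1/2}$. By Gaussian concentration, it falls below $\frac12V^{-1/2}$ with probability at most $e^{-k_A/(128V)}\le e^{-\Lambda}$. Outside this event, the score gap is at least $\log(nI)$.

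A union bound over $i$ and Fubini's theorem give $\mathbb E\varepsilon_{\mathcal A_{\rm sk}}\le Ie^{-\Lambda}\le V/n\le\rho_n$. ∎

## C Minimax Lower Bound

### C.1 Proof Sketch and a Testing Lemma

We prove one lower bound for each term. Their maximum is at least a third of their sum, which gives Theorem 2.

By Assumptions 1 and 4,
$$\sum_j\lambda_j^{-\gamma_b}b_j^2\le\frac1{4\kappa^2}\quad\Longrightarrow\quad1+\sum_jb_je_j\ge\frac12,\tag{7}$$
and this function is then the density of a member of $\mathcal M$.

In Steps 1 and 2 we take $A^\star=\mathrm{Id}$, $i^\star=1$ and $v^{(1)}=q$. The other contents are uniform. The other keys equal $-q$ or, if $I\le d_1$, extend $q$ to an orthonormal family.

The following lemma combines the methods of Assouad and Fano.

**Lemma 6.** Let $P=J^{-1}\sum_{j\le J}P_j$, where the $P_j$ have disjoint supports, and let $T\ge2$. Suppose that for each $\omega\in\{1,\dots,T\}^J$ there is an admissible instance with input law $P$ and with $F^\star=f_{j,\omega_j}$ on the support of $P_j$. Suppose also that
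$$\|f_{j,t}\|_{L^2(P_j)}\le\delta\le\|f_{j,t}-f_{j,t'}\|_{L^2(P_j)}\quad(t\ne t'),\qquad n\delta^2\le\tfrac14\sigma^2J\log T .$$
Then $R^\ast\ge\delta^2/16$.

*Proof.* Reveal the keys and contents of all training and test inputs. This can only help, since the learner can simulate tokens. Draw $\omega$ uniformly, fix $j$, and condition on the other coordinates of $\omega$.

Let $Q_t$ be the law of the training data when $\omega_j=t$. Let $Q$ be the law when the target is zero on the support of $P_j$. Then $\mathrm{KL}(Q_t\|Q)\le n\delta^2/(2\sigma^2J)\le\frac18\log T$.

By data processing, any test for $\omega_j$ has success probability $p$ with $\mathrm{kl}(p\|1/T)\le\frac18\log T$, where $\mathrm{kl}$ is the binary divergence. Since $\mathrm{kl}(3/4\|1/T)>\frac18\log T$ for all $T\ge2$, we get $p<3/4$.

Apply this to the test that selects the $f_{j,t}$ nearest to $\hat F$. Whenever it errs, the squared error in $L^2(P_j)$ is at least $\delta^2/4$. Averaging over $j$ proves the claim. ∎

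### C.2 Step 1: The Prediction Term

By volume comparison, the ellipsoid with semi-axes $\{a_j:a_j>r_n\}$ contains at least $\prod_{a_j>r_n}(a_j/r_n)$ points that are $r_n$-separated. For each such point $\theta$, put $b_j=\theta_j/(2\kappa w_j)$. By (7), this gives members of $\mathcal M$ that are $r_n/(2\kappa)$-separated.

Similarly, the unit ball of $\mathbb R^d$ contains at least $\max\{1,r_n^{-d}\}$ points that are $r_n$-separated. Lifting them to the sphere does not decrease distances. When $d=0$, we use one fixed query.

The product of these two sets consists of $J\ge e^{H(r_n)}=nr_n^2$ pairs $(\mu,q)$. Let the $P_j$ be point masses on the corresponding inputs.

Take $\delta=cr_n$ with $c>0$ a small constant. Every assignment of values $\pm\delta$ to the pairs is $1$-Lipschitz and bounded by $1$. McShane's formula followed by clipping extends it to an admissible $\tilde F$. Lemma 6 with $T=2$ gives $R^\ast\gtrsim r_n^2$.

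### C.3 Step 2: The Reading Term

Let $m<\infty$ and $\tau=\tau(m)$, and fix the query. We construct two priors on the relevant content whose supports are far apart but whose tokens are hard to distinguish.

*A rectangle in $\mathcal M$.* Let $k=\#\{j:a_j^2\ge\tau/2\}$, which is positive by (3). The definition of $\tau$ gives $\Omega:=\sum_{j\le k}w_j^2\ge m\tau/2$. Put $u^2=2^{-19}\kappa^{-2}\tau/\Omega$. Then
$$mu^2\le2^{-18},\qquad u^2\sum_{j\le k}\lambda_j^{-\gamma_b}=u^2\sum_{j\le k}\frac{w_j^2}{a_j^2}\le2^{-18}\kappa^{-2}.$$
By (7), each $x\in[-1,1]^k$ defines $\mu_x\in\mathcal M$ with density $1+u\sum_jx_je_j\ge1/2$.

Let $Q_x$ be the law of the $N$ tokens when $\mu^{(1)}=\mu_x$. Suppose that $x$ vanishes on a set $B$ and that $x'$ is a sign vector supported on $B$. Orthonormality gives
$$1+\chi^2(Q_{x+x'}\|Q_x)\le(1+2u^2|B|/I)^N\le e^{2mu^2|B|}.\tag{8}$$

*The priors.* Relabel the first $k$ coordinates so that $w_1\ge\dots\ge w_k$. Let $B_*=\{1,\dots,\min\{k,2^{10}-1\}\}$. For every $l\ge10$ with $2^{l+1}-1\le k$, let $B_l=\{2^l,\dots,2^{l+1}-1\}$.

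For each such $l$, draw two lists, numbered $0$ and $1$, of $K_l=\lceil e^{2^l/32}\rceil$ uniform sign vectors on $B_l$. All draws are independent. For $\iota\in\{0,1\}$, the prior $\Pi_\iota$ sets $x=(-1)^\iota$ on $B_*$ and independently chooses a uniform entry of list $\iota$ on each $B_l$. All remaining coordinates are zero.

*The token laws are close.* Write $Q_{\Pi}=\int Q_x\,d\Pi(x)$. Pass from $\Pi_0$ to $\Pi_1$ one block at a time, conditioning on the coordinates outside that block. By (8), changing $B_*$ costs at most $(e^{1/128}-1)^{1/2}<0.09$ in total variation.

For $B_l$, the outside coordinates $x$ are independent of its two lists. The likelihood ratios $dQ_{x+x'}/dQ_x$ of the list entries $x'$ are i.i.d. elements of $L^2(Q_x)$. By (8), the difference of the two list averages has expected squared norm at most $2e^{2mu^22^l}/K_l$. The expected cost in total variation is therefore at most $e^{-2^l/128}$.

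Summing over the blocks gives $\mathbb E\,\mathrm{TV}(Q_{\Pi_0},Q_{\Pi_1})<0.1$.

*The supports are far apart.* By Hoeffding's inequality, the probability that two entries of opposite lists on $B_l$ differ in fewer than $2^l/4$ positions is at most $K_l^2e^{-2^l/8}\le4e^{-2^l/16}$. Combining this with Markov's inequality, we can fix lists with no such pair and with $\mathrm{TV}(Q_{\Pi_0},Q_{\Pi_1})\le1/2$.

For $x$ and $x'$ in the two supports,
$$\|\mu_x-\mu_{x'}\|_f^2\ge u^2\Big(4\sum_{j\in B_*}w_j^2+\sum_l2^lw_{2^{l+1}-1}^2\Big).$$
Bounding the weights in each dyadic interval by the last weight of the preceding interval gives
$$\Omega\le3\sum_{j\in B_*}w_j^2+2\sum_l2^lw_{2^{l+1}-1}^2 .$$
The squared distance between the supports is thus at least $u^2\Omega/2=2^{-20}\kappa^{-2}\tau$.

*The target.* Put $h=\min\{1,2^{-10}\sqrt\tau/\kappa\}$ and
$$\tilde F(\mu)=\min\Big\{h,\ \min_{x\in\operatorname{supp}\Pi_0}\|\mu-\mu_x\|_f\Big\}.$$
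This target is admissible. It equals $0$ under $\Pi_0$ and $h$ under $\Pi_1$. Draw $x$ from $(\Pi_0+\Pi_1)/2$. Even with $P$ and $\tilde F$ known, every predictor has risk at least
$$\frac{h^2}4\big(1-\mathrm{TV}(Q_{\Pi_0},Q_{\Pi_1})\big)\ge\frac{h^2}8\gtrsim\tau .$$

### C.4 Step 3: The Recall Term

If $d_1<13$, then $d_1^2/n\lesssim r_n^2$ and Step 1 suffices. Assume $d_1\ge13$. We hide many independent choices of a preferred key in $A^\star$. Each response will indicate only whether one preferred key is present in the context.

*Parameters.* Put
$$\Lambda'=\max\{1,\min\{\Lambda,d_1^2/V\}\},\qquad p=\lceil\Lambda'/2\rceil,\qquad T=\max\{2,\lfloor e^{p/36}\rfloor\}.$$
Since $V\ge d_1$ and $e^\Lambda\ge2e$, we have $p+1\le d_1$ and $e^{p/72}\le T\le e^{\Lambda/2}$.

There are unit vectors $u_1,\dots,u_T\in\mathbb R^p$ with pairwise inner products at most $1/3$. For $T=2$, take opposite vectors. Otherwise take normalized random sign vectors, for which each pair fails with probability at most $e^{-p/18}$, and use a union bound. Let $u_0$ be a unit vector in one additional coordinate.

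Choose $\lfloor d_1/(p+1)\rfloor$ disjoint blocks of $p+1$ columns. A *slot* is a pair consisting of a row and one of these blocks. Select
$$J=\min\big\{\lfloor V/13\rfloor,\ d_1\lfloor d_1/(p+1)\rfloor\big\}$$
slots. Then
$$J\log T\gtrsim\min\{V\Lambda',d_1^2\}\ge\min\{V\Lambda,d_1^2\}.\tag{9}$$
For $\omega\in\{1,\dots,T\}^J$, let $A_\omega$ have entries $\Delta(3u_{\omega_j}+2u_0)$ in slot $j$ and zeros elsewhere. Its squared Frobenius norm is $13J\Delta^2\le d_1$.

*Inputs.* Let $\mu_0$ be uniform, and let $\mu_1$ have density $1+\lambda_1^{\gamma_b/2}e_1/(2\kappa)$. For $h\le h_0:=\min\{1,a_1/(2\kappa)\}$, the target $\tilde F(\mu)=\min\{h,\|\mu-\mu_0\|_f\}$ takes the values $0$ and $h$ at these two measures.

Put $s=\min\{I-1,\lfloor T/2\rfloor\}$. Under $P_j$, the query is the coordinate vector of the row of slot $j$, and all keys lie in the block of slot $j$. Draw a uniform subset $W\subset\{1,\dots,T\}$ of size $s$. The context contains:

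- the documents $(u_t,\mu_1)$ for $t\in W$;
- one document $(u_0,\mu_0)$;
- $I-s-1$ copies of $(-u_0,\mu_0)$.

Under $A_\omega$, the key $u_{\omega_j}$ scores $3\Delta$, the key $u_0$ scores $2\Delta$, and all other keys score at most $\Delta$. Thus Assumption 2 holds, and $F^\star=h\,\mathbf 1\{\omega_j\in W\}$.

*Testing.* With $f_{j,t}=h\,\mathbf 1\{t\in W\}$ and $\delta^2=h^2s/T$,
$$\|f_{j,t}\|_{L^2(P_j)}^2=\delta^2,\qquad\|f_{j,t}-f_{j,t'}\|_{L^2(P_j)}^2=\frac{2h^2s(T-s)}{T(T-1)}\ge\delta^2 .$$
Choosing the largest $h\le h_0$ allowed by Lemma 6 gives
$$R^\ast\gtrsim\min\{s/T,\ J\log T/n\}.$$
Finally, $s/T\ge\min\{I/(2T),1/3\}$, and
$$\frac IT\ge Ie^{-\Lambda/2}=\frac{e^{\Lambda/2}}{\max\{e,n/V\}}\ge\frac\Lambda2\min\Big\{\frac1e,\frac Vn\Big\}\gtrsim\min\{1,\rho_n\}.$$
Together with (9), this yields $R^\ast\gtrsim\min\{1,\rho_n,d_1^2/n\}$ and completes the proof of Theorem 2. ∎

### C.5 Proofs of the Corollaries

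*Corollary 1.* The risk of ERM is always at most $4$. If $\Lambda=O(\Delta^2d_1)$, then $\rho_n\lesssim d_1^2/n$. Under the alternative condition,
$$\rho_n\lesssim\frac{d_1^2+d_1\log n}n\lesssim\frac{d_1^2+\log^2n}n\lesssim\frac{d_1^2}n+r_n^2 .$$
In either case Theorems 1 and 2 match. ∎

*Corollary 2.* By (2), $t=\log(1/r_n)$ solves
$$\sum_j\log_+(a_je^t)+d\,t_++2t=\log n .$$

In case (a), put $c'=c\gamma/2$. Comparison with an integral shows that the sum is asymptotic to $\frac\alpha{\alpha+1}(c')^{-1/\alpha}t^{1+1/\alpha}$ as $t\to\infty$. Both claims about $r_n$ follow. The claim about $\tau$ follows from (3) and $\sum_jw_j^2<\infty$.

In case (b), the sum has order $e^{2t/(\alpha\gamma)}$, which gives $r_n$. For $\tau$, minimize $m^{-1}\sum_{j\le k}j^{\alpha\gamma_f}+(k+1)^{-\alpha\gamma}$ over $k$. ∎

## D Eigenfunction Smoothness: Proof of Theorem 3

**Part (i).** The case $N=\infty$ is Theorem 1. Otherwise, let $\Phi$ contain all members of $\mathrm{NN}(\lceil n^{1-\epsilon/3}\rceil)$ with $\|\phi\|_2\le2$ and $\|\phi\|_\infty\le n$. Lemma 2(ii) gives $\mathcal E_\Phi/n\lesssim n^{-\epsilon/3}\log^3n\lesssim r_n^2$.

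Take the grid $(z_l)$ of mesh $h=1/(G\lceil n^{\epsilon/(2d_2)}\rceil)$, which has $O(n^{1-\epsilon/2})$ points. Put $\delta_j=C_ej(Gh)^\vartheta$. Since $x^\vartheta\le1+x$,
$$|e_j(z)-e_j(z')|\le\delta_j+(\delta_j/h)\|z-z'\|_1 .$$
Hence the function
$$\phi_j(z)=\min_l\big\{e_j(z_l)+(\delta_j/h)\|z-z_l\|_1\big\}$$
is at least $e_j(z)-\delta_j$. Using the nearest grid point shows that it is at most $e_j(z)+(d_2+1)\delta_j$.

For $j\le D\le\log n$, the error $\delta_j$ is bounded by a fixed negative power of $n$. Lemma 2(i) then gives $\phi_j\in\Phi$, and (4) gives $\eta_\Phi^2\lesssim DL^2\delta_D^2\lesssim r_n^2$. Theorem 4 and the attention bounds of Section B.5 complete the proof.

**Part (ii).** Partition the cube into $G^{d_2}$ equal cubic cells and give them independent uniform signs. Write $\zeta(z)$ for the sign of the cell containing $z$, and define
$$e_j(z)=\zeta(z)\,2^{d_2/2}\sin(2\pi jGz_1)\prod_{i=2}^{d_2}\sin(2\pi Gz_i).$$
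These functions are orthonormal, have mean zero on every cell, and vanish on cell boundaries. They are bounded by $2^{d_2/2}$ and are $C_ejG$-Lipschitz in $\|\cdot\|_\infty$. The system therefore belongs to $\mathfrak E(G)$.

Use the keys and irrelevant contents of Section C.1 with a fixed query. In each example, draw an independent uniform sign $\varsigma$ and give the relevant document the density $1+\varsigma ue_1$, where $u=\lambda_1^{\gamma_b/2}/(2\kappa)$. Take $\tilde F(\mu)=\operatorname{clip}_{[-1,1]}(w_1\int e_1\,d\mu)$. Then $F^\star=\varsigma h_0$, where $h_0=\min\{1,a_1/(2\kappa)\}$.

The cells of the tokens are independent and uniform. The relevant document supplies $m$ test tokens and $nm$ training tokens in expectation. Thus, with probability at least $1-nm^2/G^{d_2}\ge1/2$, no relevant test token shares a cell with a relevant training token.

On this observable event, flip the test sign $\varsigma$ together with the signs of all cells visited by relevant test tokens. Neither the prior nor the likelihood of the observations changes. The posterior of the test sign is therefore uniform, and the Bayes risk is at least $h_0^2/2$. ∎
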